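# Differentially Private Multi-Objective Selection at Square-Root Cost: A Mechanism for Arbitrary Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-objective selection rule reads a large table of utilities and returns a short answer, such as a few points of the Pareto front. The exponential mechanism evaluates such a rule with error linear in the length of the answer. We show that the square root of the length suffices, even under pure differential privacy.

Let the table consist of $N$ counting queries over a universe of size $M$, and let $f$ be *any* rule with $K$ possible answers. Our mechanism, PrivRule, is $\epsilon$-differentially private. It returns the exact answer of $f$ on a database whose table is within
$$\widetilde O\big(\sqrt{\log K\,\log N\,\log M}\,/\,\epsilon\big)$$
of the true table in every entry. The bound depends neither on the number of records $n$ nor on any sensitivity of $f$. It is optimal in the worst case up to the hidden factor, which is $O(\log\log K)$. As a consequence, the error of selecting the best $s$ representatives of a Pareto front grows as $\sqrt s$ instead of $s$. An entire two-objective front can be released with error growing as $n^{1/3}$ instead of $n^{1/2}$.

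## 1 Introduction

Many decisions made from sensitive data are choices among candidates. Differential privacy [4] limits what such a choice reveals about any one person. With a single objective and $K$ candidates, the exponential mechanism [10] chooses with error $O(\log K/\epsilon)$.

Farias, Brito, Flynn, Machado and Srivastava [6] introduced private selection with several competing objectives. They consider two rules, a dominance count and a weighted sum, and derive the sensitivity of each from the sensitivities of the objectives. Their applications need *sets* of candidates, which they obtain by repeated selection. They prove privacy and measure accuracy experimentally.

Their work raises two questions. First, an analyst may prefer another rule, such as hypervolume, minimum regret, or a full evolutionary search. Does each rule need its own sensitivity analysis? Second, a trade-off is described by many candidates. Selecting $s$ of them, one at a time or jointly, multiplies the standard error bound by $s$. Is this necessary under pure privacy, where budgets add linearly?

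We state the problem as follows. Given a table of utilities and an arbitrary rule $f$, privately output $f(y)$ for some database $y$ whose table is close to the true table in every entry. As in numerical analysis, we call the distance between the two tables the *backward error*.

We answer both questions in the negative for utilities that are sums over records. Our contributions are the following.

- We give one pure differentially private mechanism for all rules. Its backward error grows as the square root of the length of the answer, up to logarithmic factors (Theorem 4.3).
- We deduce the same bound for maximizing any score that is Lipschitz in the table (Corollary 4.7). Up to logarithmic factors, this improves quadratically on the guarantee of the exponential mechanism.
- We show that sensitivity bounds alone cannot give this improvement (Proposition 4.8).
- We determine the error of selecting $s$ representatives of a Pareto front up to a factor $O(\log s)$ (Corollary 5.1 and Theorem 5.2). The lower bound shows that all three logarithms under the square root are necessary.

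Section 2 gives the definitions and Section 3 reviews related work. Section 4 presents and analyzes PrivRule. Sections 5 and 6 apply it to Pareto representatives and to cost-sensitive decision trees. Section 7 concludes, and the appendix proves the lower bounds.

## 2 Differential Privacy

### 2.1 Basic Definitions

A database is a vector $x\in\mathcal D^n$, where the universe $\mathcal D$ has $M$ elements. We write $d(x,y)$ for the Hamming distance and $B(x,t)=\{y:d(x,y)\le t\}$.

**Definition 2.1** ($\epsilon$-Differential Privacy [4]). A mechanism $\mathcal M$ with finitely many outputs is $\epsilon$-differentially private if, for all databases $x,y$ and outputs $o$,
$$\Pr[\mathcal M(x)=o]\le e^{\epsilon\, d(x,y)}\Pr[\mathcal M(y)=o].$$

This is equivalent to imposing the inequality only when $d(x,y)=1$.

### 2.2 Counting Utilities and Backward Error

A *counting utility* has the form $x\mapsto\sum_{i=1}^n q(x_i)$ with $q:\mathcal D\to[0,1]$. Fix $N$ of them, and let $U(x)\in\mathbb R^N$ be the *table* of their values. For $m$ objectives and a candidate set $\mathcal R$, the entries are the numbers $u_j(x,r)$, so $N=m|\mathcal R|$. Put
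$$\rho(x,y)=\|U(x)-U(y)\|_\infty .$$
Then $\rho$ satisfies the triangle inequality, and $\rho\le d$.

**Definition 2.2** (Backward Error). A *rule* is any function $f:\mathcal D^n\to\mathcal O$, where $|\mathcal O|=K$. The backward error of an answer $o$ at $x$ is
$$\operatorname{err}(x,o)=\min\{\rho(x,y): f(y)=o\},$$
with $\min\emptyset=\infty$.

By the triangle inequality,
$$\operatorname{err}(x,o)\le\operatorname{err}(y,o)+\rho(x,y).\tag{1}$$

**Example 2.3.** Suppose $f$ returns a set of Pareto optimal candidates and $\operatorname{err}(x,o)\le\alpha$. Then no member of $o$ is beaten on $x$ by more than $2\alpha$ in every objective by another candidate.

Throughout, we assume $K,N,M\ge3$ and write
$$k=\ln K,\qquad P=\ln N\cdot\ln M .$$
The letters $c,C$ denote positive absolute constants.

## 3 Related Work

### 3.1 Exponential Mechanism

By (1), the score $-\operatorname{err}(x,o)$ has sensitivity at most one. The exponential mechanism [10] therefore achieves backward error $O(k/\epsilon)$. So does the inverse sensitivity mechanism, analyzed by Asi and Duchi [1]. To our knowledge, this was the best bound for arbitrary rules under pure privacy that does not grow polynomially with $n$, $N$ or $M$.

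### 3.2 Multi-Objective Selection

PrivPareto and PrivAgg [6] reduce the objectives to one score and call a single-objective mechanism. Hou et al. [9] give private greedy algorithms for several submodular objectives. Advanced composition [5] reduces the cost of $s$ successive selections to order $\sqrt s$. It requires approximate privacy, and it applies only to rules that split into such selections.

### 3.3 Query Release

One can also release the whole table and then apply $f$ to the database that best fits the release. Blum, Ligett and Roth [2] showed that the error of such a release can be polylogarithmic in $N$ and $M$. Fitzsimons [7] recently obtained the rate $O(\sqrt{nP/\epsilon})$ conjectured by Nikolov and Ullman [12]. Release mechanisms whose error does not grow with $n$ have worst-case error polynomial in $N$ or $M$ [8, 11].

Fitzsimons's work is the closest to ours in technique. We take two ideas from it:

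- replacing a family of output distributions by its distance-discounted maximum, an idea with antecedents in [1, 3];
- controlling a Hamming ball by Maurey's sampling argument [14].

His proof takes one such maximum, over transcripts of private multiplicative weights, and uses the explicit form of their likelihoods. An arbitrary rule provides no such starting point. We instead discount by two distances at once and show that this shrinks the effective number of answers for every input family. The step can then be iterated.

## 4 PrivRule Mechanism

The exponential mechanism with weights $e^{-\beta\operatorname{err}(x,o)}$ and $\beta\approx k/\alpha$ has error about $\alpha$. It is far from private when $\alpha\ll k/\epsilon$. However, its output depends smoothly on the table, and the tables of the databases near $x$ fall into few clusters. All these databases together therefore use only about $e^{k'}$ answers, where
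$$k'\approx k\cdot\frac{kP}{(\alpha\epsilon)^2}.$$
When $\alpha$ is well above $\sqrt{kP}/\epsilon$, this is a smaller selection problem. PrivRule repeats the reduction until few answers remain, and then selects privately.

A *weight function* is a map $g:\mathcal D^n\times\mathcal O\to[0,\infty)$ that is not identically zero.

**Definition 4.1** (Envelope). For $\beta,\lambda\ge0$, the envelope $p=\mathsf E_{\beta,\lambda}[g]$ is given by
$$w(x,o)=\max_y\, g(y,o)\,e^{-\beta\rho(x,y)-\lambda d(x,y)},\qquad p(x,o)=\frac{w(x,o)}{\sum_{o'}w(x,o')}.$$

The mechanism uses the following public parameters. Let
$$k_i=k\cdot4^{\,1-i-2^i},$$
so that $k_0=k$. Let $\ell\ge0$ be the least integer with $k_\ell\le\sqrt{kP}$, and put
$$\mu=\epsilon/2^{\ell+3},\qquad a_i=(2^{i+1}-2)\mu .$$
Thus $a_0=0$, $a_i=2a_{i-1}+2\mu$ and $a_\ell<\epsilon/4$. Set $B_0=K$ and $A_0=0$. For $1\le i\le\ell$, set
$$\nu_i=\Big\lceil\frac{k_i}{\ln M}\Big\rceil,\qquad \beta_i=\frac\mu8\sqrt{\frac{\nu_i}{\ln N}},\qquad B_i=2^{i+1}M^{2\nu_i},\qquad A_i=A_{i-1}+\frac{\ln(4B_{i-1})}{\beta_i}.$$

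**Definition 4.2** (PrivRule Mechanism).

1. Let $g_0(y,o)=\mathbf 1[f(y)=o]$.
2. For $i=1,\dots,\ell$, let
$$p_i=\mathsf E_{\beta_i,\,a_{i-1}}[g_{i-1}],\qquad g_i(y,o)=p_i(y,o)\,\mathbf 1[\operatorname{err}(y,o)\le A_i].$$
3. On input $x$, output $o$ with probability $\mathsf E_{0,\,\epsilon/2}[g_\ell](x,o)$.

Steps 1 and 2 define functions on all databases. Only Step 3 reads the private input.

**Theorem 4.3.** *For every $n$, every $\epsilon>0$, every table of $N$ counting utilities and every rule with $K$ answers, PrivRule is $\epsilon$-differentially private. For every $x$ and $\gamma\in(0,1)$, its output $o$ satisfies*
$$\operatorname{err}(x,o)\le\frac C\epsilon\Big(\sqrt{kP}\,\ln\big(2+k/P\big)+\ln\frac1\gamma\Big)$$
*with probability at least $1-\gamma$. In particular,*
$$\mathbb E\operatorname{err}(x,o)=O\Big(\frac{\sqrt{kP}\,\ln(2+k/P)}{\epsilon}\Big).$$

### 4.1 Sensitivity Analysis

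Changing $t$ records can move the table by $t$. The next lemma shows that, at a coarse resolution, there are few ways to do so. It is Maurey's argument [14].

**Lemma 4.4.** *For every $x$, real $t\ge0$ and integer $\nu\ge1$, the ball $B(x,t)$ can be partitioned into at most $M^{2\nu}$ cells of $\rho$-diameter at most $4t\sqrt{(\ln N)/\nu}$.*

*Proof.* We may assume that $t$ is a positive integer. Let $q(a)\in[0,1]^N$ be the contribution of a record $a$ to the table. For $y\in B(x,t)$, write
$$U(y)-U(x)=v_1+\dots+v_t,$$
where each $v_j\in[-1,1]^N$ has the form $q(a')-q(a)$, possibly with $a=a'$.

Draw $V_1,\dots,V_\nu$ independently and uniformly from this list. By Hoeffding's lemma, each coordinate of $\frac1\nu\sum_l V_l-\frac1t\sum_j v_j$ is centered and subgaussian with variance proxy $1/\nu$. The expected maximum norm of this vector is therefore at most
$$\sqrt{2\ln(2N)/\nu}\le2\sqrt{(\ln N)/\nu}.$$
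Hence some sequence of $\nu$ pairs $(a_l,a_l')\in\mathcal D^2$ satisfies
$$\Big\|U(y)-U(x)-\frac t\nu\sum_{l=1}^{\nu}\big(q(a'_l)-q(a_l)\big)\Big\|_\infty\le2t\sqrt{(\ln N)/\nu}.$$
Assign one such sequence to each $y$, and group the databases by their sequences. ∎

We measure the effective number of answers of a weight function by its *spread at rate* $a\ge0$:
$$S_a(g)=\max_x\sum_o\max_y\,g(y,o)\,e^{-a\,d(x,y)} .$$
The key fact is that the spread of an envelope has a bound that involves neither $K$ nor $g$.

**Lemma 4.5.** *Let $p=\mathsf E_{\beta,\lambda}[g]$, where $\beta\le\frac\mu8\sqrt{\nu/\ln N}$ for some $\mu>0$ and integer $\nu\ge1$. For $a=2\lambda+2\mu$,*
$$S_a(p)\le\frac a\mu\,M^{2\nu}.$$

*Proof.* Fix $x$ and $t$. Take a cell $F$ from Lemma 4.4 and a point $y_F\in F$. Define weights that measure $\rho$ from $y_F$ but measure $d$ from $x$:
$$w_F(o)=\max_z\,g(z,o)\,e^{-\beta\rho(y_F,z)-\lambda d(x,z)}.$$
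For $y\in F$ and any $z$,
$$\beta\,|\rho(y,z)-\rho(y_F,z)|\le\mu t/2,\qquad \lambda\,|d(y,z)-d(x,z)|\le\lambda t .$$
So $w(y,o)$ and $w_F(o)$ agree within a factor $e^{(\lambda+\mu/2)t}$ for every $o$. Applying this to the numerator and the denominator of $p$ gives
$$\max_{y\in F}p(y,o)\le e^{(2\lambda+\mu)t}\,\frac{w_F(o)}{\sum_{o'}w_F(o')}.$$
Summing over answers and cells, we obtain
$$\sum_o\max_{y\in B(x,t)}p(y,o)\le M^{2\nu}e^{(2\lambda+\mu)t}.$$
Finally, $e^{-a\,d(x,y)}=\int_{d(x,y)}^\infty ae^{-at}\,dt$. Therefore
$$\sum_o\max_y p(y,o)e^{-a\,d(x,y)}\le\int_0^\infty ae^{-at}\sum_o\max_{y\in B(x,t)}p(y,o)\,dt\le M^{2\nu}\int_0^\infty ae^{-\mu t}\,dt=\frac a\mu M^{2\nu}.\qquad∎$$

### 4.2 Accuracy Analysis

Call $g$ *$A$-accurate* if, for every $y$,

- $\sum_o g(y,o)\ge\frac12$, and
- $g(y,o)=0$ whenever $\operatorname{err}(y,o)>A$.

**Lemma 4.6.** *Let $g$ be $A$-accurate, let $0\le a\le\lambda$, and let $p=\mathsf E_{\beta,\lambda}[g]$. For all $x$ and $\tau\ge0$,*
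$$\sum_{o:\ \operatorname{err}(x,o)>A+\tau}p(x,o)\le2\,S_a(g)\,e^{-(\beta+\lambda-a)\tau}.$$

*Proof.* Taking $y=x$ in the envelope shows that $\sum_o w(x,o)\ge\frac12$. Suppose $\operatorname{err}(x,o)>A+\tau$. By (1), every $y$ with $g(y,o)>0$ satisfies $d(x,y)\ge\rho(x,y)>\tau$. Hence
$$w(x,o)\le e^{-(\beta+\lambda-a)\tau}\max_y g(y,o)\,e^{-a\,d(x,y)}.$$
Sum over these answers and divide by the normalizer. ∎

*Proof of Theorem 4.3.*

**Invariant.** We claim that, for $0\le i\le\ell$,
$$g_i\text{ is }A_i\text{-accurate}\qquad\text{and}\qquad S_{a_i}(g_i)\le B_i .$$
In particular, every envelope in Definition 4.2 is well defined.

The claim is immediate for $i=0$. Assume it for $i-1$, and apply Lemma 4.6 with $a=\lambda=a_{i-1}$, $\beta=\beta_i$ and $\tau=\ln(4B_{i-1})/\beta_i$. At every database, $p_i$ gives mass at most $\frac12$ to answers with error above $A_i$. So $g_i$ is $A_i$-accurate. Since $g_i\le p_i$, Lemma 4.5 gives
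$$S_{a_i}(g_i)\le\frac{a_i}{\mu}M^{2\nu_i}\le B_i.$$

**Privacy.** In Step 3 we have $\beta=0$. Replacing $x$ by $x'$ changes each weight $w(x,o)$, and hence their sum, by a factor of at most $e^{\epsilon d(x,x')/2}$. Each output probability therefore changes by a factor of at most $e^{\epsilon d(x,x')}$.

**Error.** Apply Lemma 4.6 to Step 3 with $a=a_\ell<\epsilon/4$. With probability at least $1-\gamma$,
$$\operatorname{err}(x,o)\le A_\ell+\frac4\epsilon\ln\frac{2B_\ell}\gamma.\tag{2}$$
Write $\Gamma=\sqrt{kP}$. If $\ell=0$, then $k\le\Gamma$ and (2) proves the theorem. Assume from now on that $\ell\ge1$.

For $0\le i<\ell$ we have $k_i>\Gamma$, that is,
$$4^{\,2^i+i-1}<\sqrt{k/P}.\tag{3}$$
It follows that $\Gamma=P\sqrt{k/P}\ge4^iP$. Since $P\ge\ln M\ge1$, we get $i+3\le3\Gamma$ and $\ln M\le\Gamma$. Consequently,
$$\ln(4B_i)\le(i+3)+2k_i+2\ln M\le7k_i\qquad(0\le i<\ell),$$
$$\ln(2B_\ell)\le(\ell+2)+2k_\ell+2\ln M\le7\Gamma .$$
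By the choice of parameters,
$$\beta_{i+1}\ge\frac\mu8\sqrt{\frac{k_{i+1}}P},\qquad \frac{k_i}{\sqrt{k_{i+1}}}=4\cdot2^{-i}\sqrt k .$$
The errors of the rounds are thus dominated by a geometric series:
$$A_\ell\le\sum_{i=0}^{\ell-1}\frac{56\sqrt P}{\mu}\cdot\frac{k_i}{\sqrt{k_{i+1}}}\le\frac{448\,\Gamma}\mu=3584\cdot2^\ell\,\frac\Gamma\epsilon .$$
Finally, (3) with $i=\ell-1$ gives $2^\ell\le2+\frac12\log_2(k/P)$. Substituting into (2) proves the tail bound. The mechanism does not depend on $\gamma$, so integrating the tail gives the bound on the expectation. ∎

### 4.3 Aggregated Scores

**Corollary 4.7.** *Let $u(x,o)$ be any score on $K$ answers with $|u(x,o)-u(y,o)|\le L\rho(x,y)$ for all $x,y,o$. There is an $\epsilon$-differentially private mechanism whose output $o$ satisfies, for every $x$,*
$$\mathbb E\Big[\max_{o'}u(x,o')-u(x,o)\Big]=O\Big(\frac{L\sqrt{kP}\,\ln(2+k/P)}\epsilon\Big).$$

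*Proof.* Run PrivRule with $f(y)\in\arg\max_o u(y,o)$. If $f(y)=o$, then for every $o'$,
$$u(x,o)\ge u(y,o)-L\rho(x,y)\ge u(y,o')-L\rho(x,y)\ge u(x,o')-2L\rho(x,y).$$
So the loss is at most $2L\operatorname{err}(x,o)$. ∎

The corollary covers weighted sums, minima, maxima, quantiles and their compositions. The answers may range over any family, such as subsets, spanning trees or tours.

Theorem 4.3 also recovers the query release rate of [7] up to a logarithmic factor. Suppose $\epsilon n\ge\ln M$, and let $f$ return the cell of the database in Lemma 4.4, with a fixed center, $t=n$ and $\nu=\lceil\epsilon n/\ln M\rceil$. Releasing the table of a fixed member of the selected cell has expected error $O(\sqrt{nP/\epsilon}\,\ln(2+\epsilon n))$.

The framework of [6] assumes only sensitivity bounds on the utilities. Our use of their additive form cannot be replaced by a bound on global sensitivity.

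**Proposition 4.8.** *Let $N\ge12$ and $\epsilon\le1/16$. For a suitable $n$, there are $N$ utilities of global sensitivity at most one on $\{0,1\}^n$, and a rule with at most $2^N$ answers, for which every $\epsilon$-differentially private mechanism has expected backward error $\Omega(N/\epsilon)$ on some database.*

The proof is in Appendix A.1.

## 5 Application 1: Representative Pareto Sets

### 5.1 Problem Statement

Let $u_1,\dots,u_m$ be counting objectives on a candidate set $\mathcal R$ with $|\mathcal R|\ge3$. The *regret* of a nonempty set $S\subseteq\mathcal R$ is
$$\operatorname{reg}(x,S)=\max_{r\in\mathcal R}\ \min_{r'\in S}\ \max_{j\le m}\ \big(u_j(x,r)-u_j(x,r')\big).$$
Regret at most $\alpha$ means that every candidate is matched within $\alpha$, in all objectives at once, by some member of $S$. This is the standard additive measure of Pareto approximation [13, 15].

Let $\operatorname{opt}_s(x)$ be the least regret of a set of at most $s$ candidates. The task is to select such a set privately, with regret close to $\operatorname{opt}_s(x)$.

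### 5.2 Private Mechanism

**Corollary 5.1.** *There is an $\epsilon$-differentially private mechanism that outputs a set $S$ of at most $s$ candidates with*
$$\mathbb E\operatorname{reg}(x,S)\le\operatorname{opt}_s(x)+O\Big(\frac{\sqrt{s\,\ln|\mathcal R|\,\ln(m|\mathcal R|)\,\ln M}\;\ln(2+s)}{\epsilon}\Big).$$

*Proof.* Apply Corollary 4.7 to the score $-\operatorname{reg}$ on $s$-tuples of candidates. Here $L=2$, $K=|\mathcal R|^s$, $N=m|\mathcal R|$ and $k/P\le s$. ∎

The guarantee relaxes neither the size of the set nor the factor in front of $\operatorname{opt}_s$. The exponential mechanism gives excess regret $O(s\ln|\mathcal R|/\epsilon)$.

The same bound holds for the backward error of every other rule that returns $s$ candidates. This includes taking the top $s$ by the Pareto score of [6], although that score can have global sensitivity $|\mathcal R|-1$.

### 5.3 Lower Bound

**Theorem 5.2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le1$, and let $s,b,M$ be positive integers with $M\ge3$, $2^b\ge s$ and $(bs)^6\le M\le e^{s/C}$. Put*
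$$\alpha_0=\frac{b\sqrt{s\ln M}}{\epsilon}.$$
*For every $n\ge s\alpha_0$, there are two counting objectives on $s2^b$ candidates, over a universe of size $M$, such that $\operatorname{opt}_s(x)=0$ for all $x$. Yet every $\epsilon$-differentially private mechanism that outputs at most $s$ candidates has expected regret at least $c\alpha_0$ on some database.*

The proof is in Appendix A.2.

In this instance $k=\Theta(sb)$ and $\ln N=\Theta(b)$, so $\alpha_0=\Theta(\sqrt{kP}/\epsilon)$. Excess regret is at most four times the backward error for the minimum-regret rule. Throughout this range of parameters, Theorem 4.3 and Corollaries 4.7 and 5.1 are therefore optimal up to their last logarithmic factor.

## 6 Application 2: Cost-Sensitive Decision Trees

### 6.1 Problem Statement

The first application in [6] trades the true positive rate of a decision tree against its true negative rate. Let $\mathcal R$ be any finite class of trees or other classifiers. The numbers of true positives and true negatives are counting objectives. We want a short list that approximates the *entire* front.

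Suppose $x$ has $n_+>0$ positive and $n_->0$ negative records. A list with regret $\alpha$ then matches every tree within $\alpha/n_+$ in true positive rate and within $\alpha/n_-$ in true negative rate. One list thus serves all misclassification costs, including costs chosen after its release.

### 6.2 Private Mechanism

**Corollary 6.1.** *Consider two counting objectives. Let $H=\ln|\mathcal R|\sqrt{\ln M}/\epsilon$, suppose $n\ge H$, and put $s=\lceil(n/H)^{2/3}\rceil$. There is an $\epsilon$-differentially private mechanism that outputs a set $S$ of at most $s$ candidates with*
$$\mathbb E\operatorname{reg}(x,S)=O\bigg(\Big(\frac{n\,\ln^2|\mathcal R|\,\ln M}{\epsilon^2}\Big)^{1/3}\ln(2+s)\bigg).$$

*Proof.* Split the range $[0,n]$ of $u_1$ into $s$ equal intervals. From each interval that contains a candidate, take one with the largest $u_2$. This shows that $\operatorname{opt}_s(x)\le n/s$. By Corollary 5.1, the expected regret is at most $n/s+O(H\sqrt s\,\ln(2+s))$. Substituting $s$ gives the claim. ∎

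The same calculation with the exponential mechanism gives $O(\sqrt{n\ln|\mathcal R|/\epsilon})$. Releasing the whole table by [7] also gives error growing as $\sqrt n$. For balanced classes, our error in the two rates scales as $n^{-2/3}$ up to logarithms, which is below the sampling scale $n^{-1/2}$.

Theorem 5.2 with $n=\lceil s\alpha_0\rceil$ gives a lower bound of order $(n\ln^2|\mathcal R|\ln M/\epsilon^2)^{1/3}$, for a list length $s$ of the same order as in the corollary.

## 7 Conclusion

For counting utilities, every selection rule can be evaluated under pure differential privacy with backward error about the square root of the length of its answer. The rule needs no sensitivity analysis, and any intermediate selections it makes cost nothing further. This determines the error of selecting representatives of a Pareto front up to one logarithmic factor.

Two limitations remain. PrivRule is an information-theoretic construction: its envelopes range over all databases, and we give no efficient implementation. We also do not know whether the factor $\ln(2+k/P)$ is necessary. It arises because each of the $\ell$ normalizations doubles the rate $a_i$.

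## References

[1] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[2] A. Blum, K. Ligett and A. Roth. A learning theory approach to noninteractive database privacy. *Journal of the ACM* 60(2), 2013.

[3] C. Borgs, J. Chayes, A. Smith and I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[4] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[5] C. Dwork, G. N. Rothblum and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.

[6] V. A. E. Farias, F. T. Brito, C. Flynn, J. C. Machado and D. Srivastava. Differentially private multi-objective selection: Pareto and aggregation approaches. arXiv:2412.14380, 2024.

[7] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[8] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

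[9] T. Hou, Y. Wang, Y. Wang, C. Chen, M. Zhao and F. Dang. Multi-objective submodular maximization with differential privacy. arXiv:2606.05596, 2026.

[10] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[11] A. Nikolov. Private query release via the Johnson–Lindenstrauss transform. *SODA*, 2023.

[12] A. Nikolov and J. Ullman. Open problem: Optimal query release for pure differential privacy. DifferentialPrivacy.org, 2021.

[13] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

[14] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[15] E. Zitzler, L. Thiele, M. Laumanns, C. M. Fonseca and V. Grunert da Fonseca. Performance assessment of multiobjective optimizers: An analysis and review. *IEEE Transactions on Evolutionary Computation* 7(2), 2003.

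## A Proofs

Both proofs follow the packing method of Hardt and Talwar [8], which compares many databases with one reference database. We write $z_+=\max(z,0)$.

### A.1 Proof of Proposition 4.8

By Hoeffding's inequality, a Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of $\{0,1\}^N$. A greedy choice therefore gives a code $\mathcal C\subseteq\{0,1\}^N$ with at least $e^{N/8}$ words and minimum distance at least $N/4$.

Let $x_\omega$ be the word $\omega\in\mathcal C$ repeated $\lfloor1/(16\epsilon)\rfloor$ times. Its length $n$ satisfies $N/(32\epsilon)\le n\le N/(16\epsilon)$. Define
$$U_j(x)=\max_{\omega\in\mathcal C}\ \omega_j\,\big(n/8-d(x,x_\omega)\big)_+ .$$
Each $U_j$ has global sensitivity at most one, and $U(x_\omega)=(n/8)\,\omega$. Distinct databases $x_\omega$ are thus at $\rho$-distance $n/8$.

Let $f(y)$ be a word minimizing $\rho(y,x_\omega)$. At $x_\omega$, every answer other than $\omega$ has backward error at least $n/16$. Comparing with any fixed database, privacy gives
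$$\sum_{\omega\in\mathcal C}\Pr[\mathcal M(x_\omega)=\omega]\le e^{\epsilon n}\le e^{N/16}.$$
So some $x_\omega$ receives the correct answer with probability at most $e^{-N/16}\le\frac12$. The expected backward error there is at least $n/32$. ∎

### A.2 Proof of Theorem 5.2

**Parameters.** Put
$$J=\Big\lfloor\frac s{\ln M}\Big\rfloor,\qquad T=\Big\lfloor\frac J{400}\Big\rfloor,\qquad Q=J\lceil\sqrt M\,\rceil,\qquad \theta=\ln\frac QJ,$$
$$\kappa=\Big\lfloor\frac\theta{1000\epsilon}\Big\rfloor,\qquad v=\kappa b\sqrt T .$$
The hypotheses imply $s\ge C\ln M$ and $M\ge C^6$. For $C$ large enough, we therefore have $T\ge1$, $\theta\ge1000$, $\kappa\ge1$ and
$$2bTQ\le4bs^2\sqrt M<M.$$
Since $\frac12\ln M\le\theta\le\ln M$, we also have
$$v=\Omega(\alpha_0),\qquad 6v\le\frac n{2s},\qquad \kappa bT\le n .$$

**Sign vectors.** Call a pair $(j,z)\in[T]\times[Q]$ a *column*. There are vectors $h_{j,z}\in\{\pm1\}^s$ such that, for every $\tau\in\{\pm1\}^s$ and every set $F$ of at most $J$ columns,
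$$\sum_{(j,z)\in F}|\langle\tau,h_{j,z}\rangle|\le3s\sqrt{|F|}.\tag{4}$$
To see this, choose the vectors uniformly and independently. Fix $\tau$, a nonempty $F$, and a sign for each member of $F$. The corresponding signed sum consists of $s|F|$ independent signs, so it exceeds $3s\sqrt{|F|}$ with probability at most $e^{-9s/2}$. The number of choices is at most $2^sJM^J\le s(2e)^s<e^{9s/2}$. A union bound gives (4).

**Instance.** The universe consists of the records
$$(i,j,z,\xi)\in[b]\times[T]\times[Q]\times\{\pm1\},$$
together with dummy records that bring its size to $M$. The candidates are the pairs $(g,\sigma)\in[s]\times\{\pm1\}^b$, and we call $g$ the *group* of the candidate. Let
$$\varphi_{g,\sigma}(i,j,z,\xi)=\sigma_i\,\xi\,h_{j,z}(g),$$
with $\varphi_{g,\sigma}=0$ on dummy records.

Each record contributes $\frac g{2s}+\frac{1+\varphi_{g,\sigma}}4$ to $u_1$ and $1-\frac gs$ to $u_2$. Both contributions lie in $[0,1]$. Writing $V(g,\sigma)=\sum_{l=1}^n\varphi_{g,\sigma}(x_l)$, we have
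$$u_1=\frac{ng}{2s}+\frac n4+\frac{V(g,\sigma)}4,\qquad u_2=n\Big(1-\frac gs\Big).$$
Choosing a maximizer of $V$ in each group gives regret zero. Regret is never negative, as one sees by taking $r$ to maximize $u_1$. Hence $\operatorname{opt}_s(x)=0$.

**Random database.** For each $(i,j)\in[b]\times[T]$, independently choose $z_{ij}\in[Q]$ and $\xi_{ij}\in\{\pm1\}$ uniformly. Include $\kappa$ copies of the record $(i,j,z_{ij},\xi_{ij})$, and fill the remaining positions with a fixed dummy record. Then
$$V(g,\sigma)=\kappa\sum_{i=1}^b\sigma_iY_i(g),\qquad\text{where } Y_i=\sum_{j=1}^T\xi_{ij}h_{j,z_{ij}} .$$
Let
$$V^*(g)=\max_\sigma V(g,\sigma)=\kappa\sum_i|Y_i(g)|,\qquad W=\max_gV^*(g)=\max_{g,\sigma}|V(g,\sigma)| .$$
Each $Y=Y_i(g)$ is a sum of $T$ independent signs. By Hölder's inequality,
$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{T/3}.$$
Thus
$$\mathbb EV^*(g)\ge0.57\,v.\tag{5}$$
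There are at most $4^b$ candidates. For $t\ge6$, Hoeffding's inequality therefore gives $\Pr[W\ge tv]\le4^be^{-t^2b/2}\le4e^{-t^2/2}$. Integrating,
$$\mathbb E\,(W-6v)_+\le0.01\,v.\tag{6}$$

**Value of a private output.** For each possible output $S$ and each group $g$, fix a candidate $(g,\sigma^g)$, taken from $S$ whenever $S$ meets the group. Put $\tau_i=(\sigma_i^g)_{g\in[s]}$, so that
$$\sum_gV(g,\sigma^g)=\kappa\sum_i\langle\tau_i,Y_i\rangle .$$
Let $F_i$ consist of the $J$ columns with the largest values of $|\langle\tau_i,h_{j,z}\rangle|$, with ties broken in a fixed order. By (4), every other column has value at most $3s/\sqrt J$. Let $X_i$ be the number of $j$ with $(j,z_{ij})\in F_i$. Using (4) again,
$$\langle\tau_i,Y_i\rangle\le3s\sqrt{X_i}+\frac{3sT}{\sqrt J}\le3s\sqrt{X_i}+0.15\,s\sqrt T.\tag{7}$$

For a *fixed* $S$, the variable $X=\sum_iX_i$ is a sum of independent indicators with total mean $bJ/Q=be^{-\theta}$. Hence $\mathbb E_xe^{\theta X}\le e^b$.

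Now let $S=\mathcal M(x)$. The database $x$ is within Hamming distance $\kappa bT$ of the all-dummy database $x^0$. By privacy,
$$\mathbb Ee^{\theta X}\le e^{\epsilon\kappa bT}\sum_S\Pr[\mathcal M(x^0)=S]\ \mathbb E_xe^{\theta X(x,S)}\le e^{\epsilon\kappa bT+b}.$$
Jensen's inequality gives $\mathbb EX\le(\epsilon\kappa bT+b)/\theta\le bT/500$, and then $\mathbb E\sum_i\sqrt{X_i}\le b\sqrt{T/500}$. Together with (7), this yields
$$\mathbb E\,\frac1s\sum_gV(g,\sigma^g)\le\Big(\frac3{\sqrt{500}}+0.15\Big)v\le0.29\,v .$$
By (5), the average gap $G=\frac1s\sum_g\big(V^*(g)-V(g,\sigma^g)\big)$ satisfies $\mathbb EG\ge0.28\,v$.

**Regret.** The best candidate of a group beats each candidate of another group by at least $\frac n{2s}-\frac W2$ in one objective. That objective is $u_1$ for a lower group and $u_2$ for a higher group. If $S$ misses a group, its regret is at least this amount.

Otherwise $S$ has exactly one candidate in each group, and some group has gap at least $G$. In both cases,
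$$\operatorname{reg}(x,S)\ge\min\Big\{\frac G4,\ \frac n{2s}-\frac W2\Big\}\ge\frac G4-(W-6v)_+,$$
where the last step uses $G\le2W$ and $n/(2s)\ge6v$. By (6),
$$\mathbb E\operatorname{reg}(x,S)\ge0.07\,v-0.01\,v=\Omega(\alpha_0).$$
Some database in the support attains at least this expected regret. ∎
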